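# LIMITS TO THE UNIFORM CONVERGENCE OF ISOTONIC, CONVEX AND RELATED SPLINES

Claude

*Autonomous unpublished manuscript*

We study the spline that minimizes $\int (g^{(m)})^2$, $m\ge2$, among functions passing through the error bounds of a regression experiment. The design is i.i.d. uniform. The errors have known bounded support, with mass of order $x^\kappa$ within $x$ of each end. For regression functions of Hölder order $\gamma\le m$, we find a threshold below which the spline can diverge. Above the threshold we determine the worst-case almost sure uniform rate, up to logarithmic factors. For every $\gamma<m-1$ the spline is worse than other estimators by a power of the sample size. We also find the exact interior rate exponent of the monotone ($k=1$) and convex ($k=2$) splines, for $k<m$, $k\le\gamma\le m$ and regression functions whose $k$th derivative has a positive lower bound. These splines lose a power of the sample size exactly when $k<\gamma<m-1$.

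*AMS subject classifications.* 62G08, 62G20, 41A15, 65D10.

*Key words and phrases.* Isotonic spline, convex spline, bounded errors, strong consistency, lower bound, divided difference.

**1. Introduction.** When regression errors have known bounded support, each observation supplies an interval that is certain to contain the value of the regression function $f$. Wright and Wegman (1980) estimate $f$ by the curve that passes through all these intervals, obeys an order restriction, and has the least $\int(g^{(m)})^2$. Their Theorem 6.2 and Corollary 6.3 give strong consistency, without a rate, when $f^{(m)}$ is square integrable.

Their proof uses little more than the continuity and shape of $f$, and the estimator has no smoothing parameter to choose badly. One might therefore hope that it is as accurate as the smoothness of $f$ permits, however rough $f$ may be. We show that this is false, and we measure the loss.

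The obstruction is a rare event. Somewhere in the sample, a few neighboring observations have errors very near alternate ends of the support. They force the spline to reproduce a divided difference of $f$ on a small scale, and the spline then extrapolates it over a much longer interval. Under the sampling assumptions of Section 2, Section 3 turns this into a lower bound. Section 4 shows that, in the range where the spline converges, nothing else does more damage, up to logarithms. Section 5 determines how much of the loss an order restriction repairs when $f$ satisfies the restriction strictly. For uniform errors, the critical Hölder order for consistency of the unrestricted spline is $1/4$, whatever $m\ge2$ may be.

**2. Error bounds and splines.** Fix $m\ge2$. Let $W_m$ be the space of functions on $[0,1]$ with square integrable $m$th weak derivative. For $0<\gamma\le m$, let $C^\gamma$ consist of the functions whose derivative of order $r=\lceil\gamma\rceil-1$ satisfies a Hölder condition of order $\gamma-r$. We write $\|\cdot\|_J$ for the supremum norm on $J$, and omit $J=[0,1]$. Positive constants $c,C$ may change from line to line, but never depend on the sample.

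We observe $Y_i=f(t_i)+\xi_i$, $i=1,2,\ldots$. The $t_i$ are i.i.d. uniform on $[0,1]$. The $\xi_i$ are i.i.d., independent of the design, and lie in a known interval $[-e_1,e_2]$. The error bounds are $\alpha_i=Y_i-e_2$ and $\beta_i=Y_i+e_1$. Put

$$a_i=\beta_i-f(t_i),\qquad b_i=f(t_i)-\alpha_i,\qquad \tau_i=\min(a_i,b_i).$$

Throughout we assume that, for some $\kappa>0$,

$$cx^\kappa\le P(a_i\le x)\le Cx^\kappa,\qquad cx^\kappa\le P(b_i\le x)\le Cx^\kappa,\qquad 0<x\le1. \tag{2.1}$$

The upper inequalities then hold for all $x>0$. Uniform errors have $\kappa=1$.

Call $g$ *feasible* if $\alpha_i\le g(t_i)\le\beta_i$ for $i\le n$. Let $s_n$ be any solution of the problem

$$\text{Minimize }\int_0^1(g^{(m)})^2\ \text{ subject to }\ g\in W_m,\ g\text{ feasible}. \tag{2.2}$$

For $k\in\{0,1,2\}$ with $k<m$, let $s_{n,k}$ be any solution of (2.2) under the further restriction $g^{(k)}\ge0$. These are the positive, monotone and convex splines of Wright and Wegman.

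Almost surely the $t_i$ are distinct and the $\tau_i$ are positive. So if $f$ is continuous, its Bernstein polynomials of high degree are feasible, and they share its shape. For $n\ge m$, weak compactness then gives a solution of (2.2), and of the restricted problem when $f$ has the corresponding shape.

The Kuhn–Tucker conditions for (2.2) give numbers $\lambda_i$ with

$$\int_0^1s_n^{(m)}\phi^{(m)}=\sum_{i\le n}\lambda_i\phi(t_i),\qquad\phi\in W_m. \tag{2.3}$$

Here $\lambda_i>0$ only if $s_n(t_i)=\alpha_i$, and $\lambda_i<0$ only if $s_n(t_i)=\beta_i$. Thus $s_n$ is a spline of degree $2m-1$ with simple knots, and

$$|s_n(t_i)-f(t_i)|\ge\tau_i\quad\text{at every knot }t_i. \tag{2.4}$$

DEFINITION 2.1. Let $p_q=(q+1)(1+\kappa q)$ and $R(x)=x/(1+\kappa x)$. Put

$$\theta=\max_{1\le q\le m-1}\frac{(q-\gamma)_+}{p_q-1},\qquad \sigma=\gamma-\theta,\qquad \gamma_0=\max_{1\le q\le m-1}\frac q{p_q}.$$

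We call $\sigma$ the *effective smoothness*.

The function $\gamma\mapsto\sigma$ is continuous and strictly increasing, and $1+\kappa\sigma>0$. We have $\sigma=\gamma$ exactly when $\gamma\ge m-1$. The sign of $\sigma$ is that of $\gamma-\gamma_0$.

For a finite set $X$, let $[X]\phi$ denote the divided difference of $\phi$ on $X$. Put $\Pi_x=\prod_{x'\in X\setminus\{x\}}|x-x'|$. Then $[X]\phi=\sum_{x\in X}\pm\phi(x)/\Pi_x$, with signs alternating from left to right.

Two lines of earlier work are close to ours. The first concerns estimation with bounded or one-sided errors. Jirak, Meister and Reiß (2014) construct adaptive local polynomial estimators. Drees, Neumeyer and Selk (2019) obtain the uniform rate $(\log n/n)^{R(\gamma)}$ for an equispaced design. The exponent $R(\gamma)$ is our benchmark, and it is attainable in the present model too. For $\gamma\ge1$ this follows from Theorem 4.1 with a spline whose order is matched to $\gamma$. For $\gamma<1$ it follows from (4.5), by taking a local minimum of the $\beta_i$. The rates of Mammen and Thomas-Agnan (1999) for shape restricted splines concern a different estimator, penalized least squares.

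The second line concerns exact interpolation on uneven meshes. Nord (1967) showed that cubic spline interpolants of a continuous function can diverge. De Boor (1975b) showed that derivatives of order below $m-1$ admit no mesh-independent bound. Shadrin (2001) and Volkov (2012) proved such bounds for orders $m$ and $m-1$. In our problem the design is benign, and the estimator itself selects an uneven mesh of knots. We know of no earlier result that gives the exponent $R(\sigma)$ or the threshold $\gamma_0$.

**3. A lower bound.** For a large integer $\Lambda$, depending on $m$ and $\gamma$, let

$$f_\gamma(t)=\sum_{\nu\ge1}\nu^{-2}\Lambda^{-\nu\gamma}\cos(\pi\Lambda^\nu t).$$

The $\nu$th term has $C^\gamma$ norm at most $C\nu^{-2}$, so $f_\gamma\in C^\gamma$.

THEOREM 3.1. *Let $0<\gamma\le m$, and let $f$ be $f_\gamma$ plus any polynomial of degree less than $m$. With probability one, for all large $n$,*

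$$\|s_n-f\|_{[1/3,2/3]}\ge n^{-R(\sigma)}(\log n)^{-C}.$$

*In particular, the error tends to infinity if $\gamma<\gamma_0$.*

Adding such a polynomial to $f$ adds it to $s_n$, so we may take $f=f_\gamma$. Two lemmas are needed. For given $\nu$, put

$$\delta=\Lambda^{-\nu},\qquad A=\nu^{-2}\delta^\gamma,\qquad B_j=[(j-\tfrac14)\delta,\,(j+\tfrac14)\delta].$$

We call the $B_j$ *boxes*.

LEMMA 3.2. *Let $q$ be an integer with $\gamma<q\le2m$, and let $X=\{x_0,\ldots,x_q\}$ with $x_l\in B_{j+l}$. If $(-1)^{j+l}(\phi-f)(x_l)\ge-A/10$ for every $l$, then $|[X]\phi|\ge cA\delta^{-q}$.*

PROOF. Let $f^-$ be the sum of the terms of index less than $\nu$. The terms of index greater than $\nu$ total at most $A/(\Lambda^\gamma-1)$ in absolute value, and this is at most $A/10$ for large $\Lambda$. Also $(-1)^{j+l}\cos(\pi x_l/\delta)\ge2^{-1/2}$. Hence $(-1)^{j+l}(\phi-f^-)(x_l)\ge A/2$, and therefore

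$$|[X](\phi-f^-)|\ge\tfrac12A\,((q+1)\delta)^{-q}.$$

Since $\nu/(\nu-i)\le i+1$ for $1\le i<\nu$,

$$|[X]f^-|\le\|(f^-)^{(q)}\|\le\pi^qA\delta^{-q}\sum_{i\ge1}(i+1)^2\Lambda^{-i(q-\gamma)}.$$

For large $\Lambda$ this is at most half the preceding bound. ∎

LEMMA 3.3. *Let $1\le q\le m-1$. Let $X$ be as in Lemma 3.2 and lie in the middle third of an interval $J$ of length $3\ell$. If $v$ is a spline of degree $2m-1$ on $J$ whose knots are simple and belong to $X$, then $|[X]v|\le C\ell^{-q}\|v\|_J$.*

PROOF. Assume $\|v\|_J=1$, and note that $\delta\le2\ell$. Write

$$v=v_0+\sum_lc_l(t-x_l)_+^{2m-1},\qquad Q=\sum_lc_l(t-x_l)^{2m-1},$$

where $v_0$ is a polynomial. On the two outer thirds of $J$, $v$ equals $v_0$ and $v_0+Q$. By equivalence of norms on polynomials, the $i$th derivatives of $v_0$ and $Q$ are at most $C\ell^{-i}$ on $J$. Evaluating $Q^{(2m-1-i)}$ at $x_0$ gives

$$\Big|\sum_lc_l\Big(\frac{x_l-x_0}\delta\Big)^i\Big|\le C\ell^{1-2m}(\ell/\delta)^q,\qquad i=0,\ldots,q.$$

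The nodes of this Vandermonde system lie in $[0,q+1]$ and are at least $1/2$ apart. So $|c_l|\le C\ell^{1-2m}(\ell/\delta)^q$. On $[x_0,x_q]$ we obtain

$$|v^{(q)}|\le C\ell^{-q}\big(1+(\delta/\ell)^{2m-1-2q}\big)\le C\ell^{-q}.\qquad∎$$

PROOF OF THEOREM 3.1. We write $\approx$ for equality up to factors bounded by powers of $\log n$. In both cases below, $\nu$ is of exact order $\log n$.

Suppose first that $\theta=0$. Take the largest $\delta=\Lambda^{-\nu}$ with $n\delta^{1+\kappa\gamma}\le1$. The number of $i\le n$ with $\tau_i\le A/10$ is binomial, with mean at most $CnA^\kappa=o(1/\delta)$. The interval $[1/3,2/3]$ contains $c/\delta$ disjoint intervals, each containing $2m+1$ consecutive boxes. By Chernoff's bound and the Borel–Cantelli lemma, for all large $n$ one of these intervals contains no such observation.

If $|s_n-f|\le A/10$ on that interval, then by (2.4) $s_n$ is a polynomial of degree less than $2m$ there. This contradicts Lemma 3.2 with $q=2m$. So the error exceeds $A/10\approx n^{-R(\gamma)}$.

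Now suppose that $\theta>0$, and let $q>\gamma$ attain the maximum defining $\theta$. Put $u=n\delta A^\kappa$, and take the smallest $\delta=\Lambda^{-\nu}$ for which $u^{q+1}\ge\delta\log^2n$. The two sides of this inequality then have bounded ratio. With a small constant $c_0\in(0,1)$, put

$$y=u^{-1/(1+\kappa q)},\qquad\ell=y\delta,\qquad h=c_0Ay^q.$$

Then $n\ell h^\kappa=c_0^\kappa$, and

$$y\approx\delta^{-1/p_q},\qquad\ell\approx\delta^{1-1/p_q},\qquad h\approx\delta^{\gamma-q/p_q}\approx\ell^\sigma.$$

Consequently $h\approx n^{-R(\sigma)}$. Moreover $\ell\to0$, $h/A\to\infty$ and $h/\ell^\gamma\to\infty$.

Call an observation *tight* if $\tau_i\le h$. Call an interval $J$ of length $3\ell$ *special* if the following hold:

(i) it contains exactly $q+1$ tight observations;

(ii) these lie one in each of $q+1$ consecutive boxes in the middle third of $J$;

(iii) the observation in $B_j$ has $b_i\le A/10$ if $j$ is even, and $a_i\le A/10$ if $j$ is odd.

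For the moment, let the sample size be Poisson with mean $n$. The expected number of tight observations in $J$ is bounded. The expected number in a box of the type required by (iii) is at least $cu$. Thus each choice of consecutive boxes makes $J$ special with probability at least $cu^{q+1}$. There are at least $cy$ choices, and they give disjoint events. Hence

$$P(J\text{ is special})\ge cyu^{q+1}\ge c\ell\log^2n.$$

There are $c/\ell$ disjoint intervals $J$ in $[1/3,2/3]$, and they behave independently. So none is special with probability at most $\exp(-c\log^2n)$. Conditioning the sample size to equal $n$ multiplies this bound by at most $C\sqrt n$. By the Borel–Cantelli lemma, a special $J$ exists for all large $n$.

Let $X$ be the set of tight design points of such a $J$. Feasibility and Lemma 3.2 give $|[X]s_n|\ge cA\delta^{-q}$.

Suppose that $\|s_n-f\|_J\le h$. By (2.4), the knots of $s_n$ in $J$ belong to $X$. Let $P$ be a Taylor polynomial of $f$ on $J$ of degree $\lceil\gamma\rceil-1<q$. Then $\|s_n-P\|_J\le h+C\ell^\gamma\le2h$ for large $n$. Lemma 3.3 gives

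$$cA\delta^{-q}\le|[X]s_n|=|[X](s_n-P)|\le Ch\ell^{-q}=Cc_0A\delta^{-q}.$$

Here $c$ and $C$ do not depend on $c_0$, so a small $c_0$ gives a contradiction. ∎

**4. A matching upper bound.** The construction of Section 3 uses observations at a single scale. We now show that configurations with many scales do no more harm.

THEOREM 4.1. *Let $\gamma_0<\gamma\le m$ and $f\in C^\gamma$. With probability one, for all large $n$,*

$$\|s_n-f\|\le n^{-R(\sigma)}(\log n)^C.$$

*Moreover, $\|s_n^{(j)}-f^{(j)}\|\to0$ almost surely for every integer $0\le j<\sigma$.*

Put $d=m-1$. The proof rests on four deterministic lemmas. The first compares $s_n$ with an arbitrary feasible function. Its averaging step is a spline version of Jacobi's representation of least squares solutions as averages of interpolants; see Ben-Tal and Teboulle (1990).

LEMMA 4.2. *Let $g_1+g_2$ be feasible, with $g_1^{(d)}$ and $g_2^{(m)}$ bounded. Then $s_n=u_1+u_2$, where*

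$$\|u_1^{(d)}\|\le C\|g_1^{(d)}\|,\qquad\|u_2^{(m)}\|\le C\|g_2^{(m)}\|,$$

*and $C$ depends only on $m$.*

PROOF. If $s_n^{(m)}=0$, take $u_1=0$. Otherwise the set $E=\{i:\lambda_i\ne0\}$ has more than $m$ elements, by (2.3). Let $g=g_1+g_2$. For $i\in E$, put $v_i=(g-s_n)(t_i)/\lambda_i$, which is nonnegative by feasibility. By (2.3), $s_n$ minimizes

$$\int(\phi^{(m)})^2+\sum_{i\in E}(\phi(t_i)-g(t_i))^2/v_i. \tag{4.1}$$

Here $v_i=0$ stands for the constraint $\phi(t_i)=g(t_i)$. We also allow $v_i=\infty$, which deletes a term. The minimizer is unique whenever at least $m$ of the $v_i$ are finite.

Suppose that $0<v_i<\infty$. If exactly $m$ of the $v$'s are finite, the minimizer is the interpolating polynomial, and we may replace $v_i$ by $0$. Otherwise delete the $i$th term and prescribe $\phi(t_i)=y$. The minimizer is affine in $y$, and the minimum is a strictly convex quadratic in $y$, least at some $y_\infty$. When the term is restored, the best $y$ lies between $y_\infty$ and $g(t_i)$. So the minimizer of (4.1) lies on the segment joining those for $v_i=\infty$ and $v_i=0$. By induction,

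$$s_n=\sum_S\pi_ST_Sg,\qquad\pi_S\ge0,\quad\sum_S\pi_S=1,$$

where $T_S$ is natural spline interpolation on a set $S$ of at least $m$ design points. We take $u_j=\sum_S\pi_ST_Sg_j$. It remains to prove that

$$\|(T_S\phi)^{(r)}\|\le C\|\phi^{(r)}\|,\qquad r=m-1,\ m. \tag{4.2}$$

This is the natural spline form of the results of Shadrin and Volkov. It is clear when $|S|=m$, so let $S=\{x_1<\cdots<x_p\}$ with $p>m$. Let $N_i$ be the B-spline of order $m$ on $x_i,\ldots,x_{i+m}$, and let $M_i=mN_i/(x_{i+m}-x_i)$, which has integral one. Put $G=(\int M_iN_j)$.

For the full B-spline basis on $[x_1,x_p]$, with $m$-fold end knots, the inverse $(b_{ij})$ of the corresponding matrix satisfies $|b_{ij}|\le C\zeta^{|i-j|}$. Here $C$ and $\zeta<1$ depend only on $m$. This consequence of Shadrin's theorem is Corollary 5.3 of Passenbrunner and Shadrin (2014).

Our $G$ is obtained from that matrix by repeatedly deleting a first or last row and column. All these matrices are invertible and totally positive (Karlin (1968)), so their inverses have checkerboard signs. Deleting index $e$ replaces $b_{ij}$ by $b_{ij}-b_{ie}b_{ej}/b_{ee}$, which therefore cannot be larger in absolute value. Hence $G^{-1}$ has bounded absolute row and column sums.

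The function $w=(T_S\phi)^{(m)}$ lies in the span of the $N_i$, and $\int M_iw=m!\,[x_i,\ldots,x_{i+m}]\phi$. The bound on the row sums gives (4.2) for $r=m$. Next,

$$\Big|\int N_iw\Big|=d!\,\big|[x_{i+1},\ldots,x_{i+m}]\phi-[x_i,\ldots,x_{i+d}]\phi\big|\le2\|\phi^{(d)}\|.$$

The bound on the column sums gives $w=\sum c_jM_j$ with $|c_j|\le C\|\phi^{(d)}\|$. On $[x_i,x_{i+d}]$, the function $(T_S\phi)^{(d)}$ takes the value $d!\,[x_i,\ldots,x_{i+d}]\phi$ and varies by at most $2m\max|c_j|$. Outside $[x_1,x_p]$ it is constant on each side. This proves (4.2) for $r=d$. ∎

The next lemma produces feasible functions. It is a one-dimensional finiteness principle with tolerances, of the kind proved in every dimension by Fefferman (2005). We need the explicit test on $d+1$ points.

LEMMA 4.3. *There is $K=K(d)\ge1$ with the following property. Let $y$ and $\tau>0$ be functions on a finite set $E\subset\mathbb R$, and let $\mu>0$. Suppose that every $X\subset E$ with $d+1$ elements satisfies*

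$$|[X]y|\le\mu+\sum_{x\in X}\tau(x)/\Pi_x. \tag{4.3}$$

*Then some $g$ satisfies $\|g^{(d)}\|_{\mathbb R}\le K\mu$ and $|g-y|\le K\tau$ on $E$.*

PROOF. If $|E|\le d$, interpolate by a polynomial. Otherwise, for $S=\{x_1<\cdots<x_p\}\subset E$ with $p\ge d$, put

$$\Phi(S)=\prod_i\frac\mu{\tau(x_i)}\prod_{1\le j-i\le d}(x_j-x_i).$$

For $x\notin S$, let $r(x,S)$ be the product of the $d$ smallest distances from $x$ to points of $S$. Let $\Delta_i^-$ and $\Delta_i^+$ be the distances from $x$ to the $i$th point of $S$ on its left and on its right, with value $\infty$ if there is no such point.

Inserting $x$ into $S$ introduces the finite factors $\Delta_i^\pm$, $i\le d$, and removes the finite factors $\Delta_i^-+\Delta_{d+1-i}^+$. So

$$\frac{\Phi(S\cup\{x\})}{\Phi(S)}=\frac\mu{\tau(x)}\prod_{i=1}^d\Big(\frac1{\Delta_i^-}+\frac1{\Delta_{d+1-i}^+}\Big)^{-1}.$$

The numbers $\min(\Delta_i^-,\Delta_{d+1-i}^+)$ are exactly the $d$ smallest distances. Hence

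$$2^{-d}\,\frac{\mu\, r(x,S)}{\tau(x)}\le\frac{\Phi(S\cup\{x\})}{\Phi(S)}\le\frac{\mu\, r(x,S)}{\tau(x)}. \tag{4.4}$$

Choose $S$ to maximize $\Phi$. If $|S|>d$, then (4.4) gives $\tau(z)\le\mu\,r(z,S\setminus\{z\})$ for each $z\in S$. By (4.3), all $d$th divided differences of $y$ on $S$ are then at most $(d+2)\mu$ in absolute value. Favard's theorem (see de Boor (1975a)) says that data on the line have an interpolant whose $d$th derivative is bounded by a constant, depending on $d$, times their largest absolute $d$th divided difference. So there is $g$ with $g=y$ on $S$ and $\|g^{(d)}\|_{\mathbb R}\le C\mu$. If $|S|=d$, a polynomial serves.

Now let $x\in E\setminus S$. Let $T$ consist of $d$ points of $S$ nearest to $x$, and put $X=T\cup\{x\}$. Then $\Pi_x=r(x,S)$, and (4.4) gives $\mu\Pi_x\le2^d\tau(x)$. We claim that, for $z\in T$,

$$\tau(z)\frac{\Pi_x}{\Pi_z}=\tau(z)\prod_{w\in T\setminus\{z\}}\frac{|x-w|}{|z-w|}\le2^{d+1}\tau(x).$$

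Put $S'=S\setminus\{z\}$, so that $\Phi(S'\cup\{x\})\le\Phi(S)$. If $|S|=d$, this inequality is the claim with constant $1$. If $|S|>d$, it gives $\tau(z)r(x,S')\le2^d\tau(x)r(z,S')$. Let $z'$ be a point of $S\setminus T$ nearest to $x$. Then

$$r(x,S')=|x-z'|\prod_{w\in T\setminus\{z\}}|x-w|,\qquad r(z,S')\le|z-z'|\prod_{w\in T\setminus\{z\}}|z-w|.$$

Since $|z-z'|\le2|x-z'|$, the claim follows. Finally, by (4.3),

$$|g(x)-y(x)|=\Pi_x\,|[X](g-y)|\le C\mu\Pi_x+\tau(x)+\sum_{z\in T}\tau(z)\frac{\Pi_x}{\Pi_z}\le C\tau(x).\qquad∎$$

LEMMA 4.4. *Let $f\in C^\gamma$ with $\gamma\le d$. There is $C_0$ such that every set $X\subset[0,1]$ of $d+1$ points has a labeling $x_0,\ldots,x_d$ and radii $0<\rho_1\le\cdots\le\rho_d=\operatorname{diam}X$ for which*

$$\operatorname{diam}\{x_0,\ldots,x_l\}\le\rho_l,\qquad|[X]f|\le C_0\,\rho_1^\gamma/(\rho_1\cdots\rho_d).$$

PROOF. Let $j=\lceil\gamma\rceil$. Deleting a suitable end point of a set $Y$ leaves a set $Y'$ with $|[Y]f|\le2|[Y']f|/\operatorname{diam}Y$. Starting from $X$, delete $x_d,\ldots,x_{j+1}$ in this way. The remaining set $Y$ has $j+1$ points, so the Hölder condition gives $|[Y]f|\le C(\operatorname{diam}Y)^{\gamma-j}$. Take $\rho_l=\operatorname{diam}Y$ for $l\le j$, and $\rho_l=\operatorname{diam}\{x_0,\ldots,x_l\}$ for $l>j$. ∎

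LEMMA 4.5. *Let $J$ have length at least $2m\ell$, and let $v=v_1+v_2$ with $\ell^d\|v_1^{(d)}\|_J+\ell^m\|v_2^{(m)}\|_J\le H$. If every subinterval of length $\ell$ contains a point where $|v|\le H$, then $\ell^j\|v^{(j)}\|_J\le CH$ for $0\le j\le d$.*

PROOF. Work on a subinterval of length $2m\ell$. Taylor's formula for $v_1$ and $v_2$ gives a polynomial $P$ of degree at most $d$ with $\ell^j|(v-P)^{(j)}|\le CH$ for $j\le d$. Then $|P|\le CH$ at $m$ points that are at least $\ell$ apart. Lagrange's formula gives $\ell^j|P^{(j)}|\le CH$. ∎

PROOF OF THEOREM 4.1. Let $N$ be the power of two with $N\le n<2N$, and put $L=\log N$. Define $\ell$ and $h$ by

$$h=\ell^\sigma L^{(3m+1)\theta},\qquad N\ell h^\kappa=L^2.$$

Since $\sigma>0$, we have $h\approx n^{-R(\sigma)}\to0$. Also $\ell^\gamma\le h$ for large $N$. A union bound over a grid of mesh $\ell/2$ shows that, except with probability $C\ell^{-1}\exp(-cL^2)$,

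$$\text{each interval of length }\ell\text{ in }[0,1]\text{ contains }t_i,t_j\ (i,j\le N)\text{ with }a_i\le h,\ b_j\le h. \tag{4.5}$$

So (4.5) holds almost surely for all large $N$.

Extend $f$ to the line and convolve it with a smooth compactly supported kernel of width $\ell$ and order greater than $m$. The resulting function $\tilde f$ satisfies

$$\|(f-\tilde f)^{(j)}\|\le C\ell^{\gamma-j}\quad(j\le\gamma),\qquad\|\tilde f^{(j)}\|\le C\ell^{\gamma-j}\quad(\gamma\le j\le m).$$

It suffices to find a feasible function $g_1+g_2$ with

$$\ell^d\|g_1^{(d)}\|+\ell^m\|g_2^{(m)}\|\le Ch. \tag{4.6}$$

Indeed, Lemma 4.2 then gives a decomposition of the same kind for $s_n$, and hence for $s_n-\tilde f$. By (4.5), feasibility and continuity, each interval of length $\ell$ contains a point where $|s_n-f|\le h$. Lemma 4.5 yields $\|(s_n-\tilde f)^{(j)}\|\le Ch\ell^{-j}$ for $j\le d$. Both assertions of the theorem follow.

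If $\gamma\ge d$, take $g_1=f-\tilde f$ and $g_2=\tilde f$. From now on let $\gamma<d$, so that $\theta>0$ and $h/\ell^\gamma\to\infty$.

We first exclude certain configurations. Let $1\le q\le d$ and $0<z_1\le\cdots\le z_q\le1$. Put $z_0=z_1$ and $Z_l=\prod_{j=1}^q\max(z_l,z_j)$. Write $\tau(t_i)=\tau_i$. A *$z$-cluster* is a list $x_0,\ldots,x_q$ of distinct points among $t_1,\ldots,t_{2N}$ such that

$$|x_l-x_0|\le2m\ell z_l,\qquad\tau(x_l)\le hZ_l,\qquad 0\le l\le q.$$

We claim that, for any fixed $C_1$, almost surely for all large $N$ there is no $z$-cluster with

$$z_1\cdots z_q\le C_1(\ell^\gamma/h)\,z_1^\gamma. \tag{4.7}$$

Rounding each $z_l$ up to a power of $1/2$ preserves a cluster and multiplies $C_1$ by at most $2^d$. So we may assume that $z_l=2^{-(w_l+\cdots+w_q)}$, with nonnegative integers $w_j$. Then

$$\prod_{l=1}^qz_l=2^{-\sum jw_j},\qquad\prod_{l=0}^qZ_l=2^{-\sum j(j+1)w_j}.$$

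Note that $j+\kappa j(j+1)=p_j-1$, and put $W=\sum(p_j-1)w_j$. By (2.1), the expected number of $z$-clusters is at most

$$C\ell^{-1}(N\ell h^\kappa)^{q+1}2^{-W}\le C\ell^{-1}L^{2m}2^{-W}.$$

Condition (4.7) implies $\sum(j-\gamma)w_j\ge\log_2(h/\ell^\gamma)-C$. By the definition of $\theta$, we have $j-\gamma\le\theta(p_j-1)$ for every $j\le d$. Therefore

$$W\ge W_0:=\theta^{-1}\log_2(h/\ell^\gamma)-C,\qquad\text{where}\quad2^{-W_0}=C\ell L^{-3m-1}.$$

At most $(x+1)^d$ vectors $w$ have $W\le x$, and $W_0\le CL$. Summing over $q$ and $w$ bounds the probability of a cluster satisfying (4.7) by $CL^{2m+d-3m-1}=CL^{-2}$. This is summable over the powers of two, which proves the claim.

Now let $J\subset[0,1]$ be any interval of length $2m\ell$. We apply Lemma 4.3 to the design points $t_i\in J$, $i\le n$, with $y=f$, $\mu=h\ell^{-d}$ and tolerances $\min(\tau_i,h)/K$.

Suppose that (4.3) fails for some $X$. Label $X$ as in Lemma 4.4, put $\rho_0=\rho_1$, and define

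$$U(\rho)=KC_0\,\rho_1^\gamma\prod_{j=1}^d\max(1,\rho/\rho_j).$$

Since $\Pi_{x_l}\le\prod_{j=1}^d\max(\rho_l,\rho_j)$, the failure of (4.3) gives

$$\min(\tau(x_l),h)<K\,|[X]f|\,\Pi_{x_l}\le U(\rho_l),\qquad U(2m\ell)\ge\ell^d\,|[X]f|>h.$$

On the other hand, $U(\rho_1)\le C\ell^\gamma<h$ for large $N$. So $U(\rho^*)=h$ for some $\rho^*\in(\rho_1,2m\ell)$.

Let $q\ge1$ be the largest index with $\rho_q<\rho^*$, and put $z_l=\rho_l/\rho^*$ for $l\le q$. For these $l$ we have $U(\rho_l)=hZ_l<h$, and hence $\tau(x_l)<hZ_l$. Thus $x_0,\ldots,x_q$ is a $z$-cluster. The equation $U(\rho^*)=h$ reads $z_1\cdots z_q=KC_0(\rho^*z_1)^\gamma/h$. This gives (4.7) with $C_1=KC_0(2m)^\gamma$, which has been excluded.

Lemma 4.3 therefore supplies $g_J$ with $\|g_J^{(d)}\|\le Kh\ell^{-d}$ and $|g_J(t_i)-f(t_i)|\le\min(\tau_i,h)$ at the design points in $J$. By (4.5) and Lemma 4.5,

$$\ell^j\|(g_J-\tilde f)^{(j)}\|_J\le Ch,\qquad j\le d.$$

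Cover $[0,1]$ by such intervals, with bounded overlap. Take a subordinate nonnegative partition of unity $\eta_J$ with $\|\eta_J^{(j)}\|\le C\ell^{-j}$ for $j\le d$. The function

$$g_1=\sum\eta_Jg_J=\tilde f+\sum\eta_J(g_J-\tilde f)$$

is feasible, because at each design point it is an average of admissible values. By Leibniz's rule it satisfies (4.6) with $g_2=0$. ∎

**5. The isotonic spline.** We now impose the order restriction. Let $k\in\{1,2\}$ with $k<m$. Let $\mathcal F_{\gamma,k}$ consist of those $f\in C^\gamma$ for which, for some $c>0$, the function $f(t)-ct^k$ is nondecreasing ($k=1$) or convex ($k=2$). Put

$$\sigma_k=\max\{\sigma,\ \min(\gamma,k)\}.$$

THEOREM 5.1. (a) *Let $0<\gamma\le m$, let $f\in\mathcal F_{\gamma,k}$, and let $I\subset(0,1)$ be a compact interval. With probability one, for all large $n$,*

$$\|s_{n,k}-f\|_I\le n^{-R(\sigma_k)}(\log n)^C.$$

*If $\sigma>k$, this holds with $I=[0,1]$.*

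(b) *Let $k\le\gamma\le m$ and $\varepsilon>0$. There is $f\in\mathcal F_{\gamma,k}$ such that, with probability one, for all large $n$,*

$$\|s_{n,k}-f\|_{[1/3,2/3]}\ge n^{-R(\sigma_k)-\varepsilon}.$$

*If $\sigma>k$, the factor $n^{-\varepsilon}$ may be replaced by $(\log n)^{-C}$.*

PROOF. Suppose that $\sigma>k$. By Theorem 4.1, $s_n^{(k)}\to f^{(k)}$ uniformly, and $f^{(k)}$ has a positive lower bound. So for large $n$ every solution of (2.2) obeys the restriction, and the two problems have the same solutions. Part (a) follows from Theorem 4.1. Part (b) follows from Theorem 3.1 applied to $f_\gamma(t)+Bt^k$, which lies in $\mathcal F_{\gamma,k}$ for large $B$.

Now suppose that $\sigma\le k$, so that $\sigma_k=\min(\gamma,k)$. For (a), define $h=\ell^{\sigma_k}$ and $N\ell h^\kappa=L^2$. Then (4.5) again holds for all large $N$. Given $t\in I$, choose a polynomial $P$ of degree less than $k$ with $|f-P|\le Ch$ on $[t-3\ell,t+3\ell]$. Put $v=s_{n,k}-P$. Each subinterval of length $\ell$ contains a point where $v\le Ch$ and a point where $v\ge-Ch$.

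If $k=1$, then $v$ is monotone, and so $|v(t)|\le Ch$. If $k=2$, then $v$ is convex, and points on either side of $t$ give $v(t)\le Ch$. For the other inequality, choose $t'\in[t,t+\ell]$ with $v(t')\ge-Ch$, and $t''\in[t+2\ell,t+3\ell]$ with $v(t'')\le Ch$. Convexity gives $v(t)\ge-3Ch$. This proves (a).

In (b) we now have $\sigma_k=k$. The effective smoothness increases continuously to $m>k$ as the Hölder order increases to $m$. So some $\gamma'\in(\gamma,m]$ has effective smoothness $\sigma'>k$ with $R(\sigma')<R(k)+\varepsilon$. Since $\mathcal F_{\gamma',k}\subset\mathcal F_{\gamma,k}$, the first case supplies the required $f$. ∎

Positivity is the one order restriction among the examples of Wright and Wegman that their Corollary 6.3 omits. For rough functions it does not ensure consistency.

COROLLARY 5.2. *If $\gamma_0<\gamma\le m$, then $s_{n,0}$ satisfies the bound of Theorem 4.1 for every strictly positive $f\in C^\gamma$. If $0<\gamma<\gamma_0$, there is a strictly positive $f\in C^\gamma$ such that, almost surely, $\|s_{n,0}-f\|\ge\min f$ for all large $n$.*

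PROOF. In the first case $s_n$ is eventually positive, so the two problems have the same solutions. In the second, take $f=f_\gamma+B$ with $B$ large. If $\|s_{n,0}-f\|<\min f$, then $s_{n,0}$ is strictly positive. It is then a local, and hence global, solution of the convex problem (2.2). For large $n$ this contradicts Theorem 3.1. ∎

**6. Two examples.** Let the errors be uniform, so that $\kappa=1$ and $p_q=(q+1)^2$. Then $\gamma_0=1/4$ for every $m\ge2$, and the benchmark exponent is $\gamma/(1+\gamma)$.

EXAMPLE 6.1. For the unrestricted cubic spline ($m=2$), the worst-case exponent is

$$R(\sigma)=\frac{4\gamma-1}{4\gamma+2},\qquad\tfrac14<\gamma\le1.$$

At $\gamma=1/2$, the rate is $n^{-1/4}$ up to logarithms, against the benchmark $n^{-1/3}$. For $\gamma<1/4$ the error can tend to infinity.

EXAMPLE 6.2. For the monotone quintic spline ($m=3$, $k=1$), the worst-case interior exponent over $\mathcal F_{\gamma,1}$ is

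$$R(\sigma_1)=\begin{cases}1/2,&1\le\gamma\le10/9,\\[2pt] (9\gamma-2)/(9\gamma+6),&10/9\le\gamma\le2,\\[2pt] \gamma/(1+\gamma),&2\le\gamma\le3.\end{cases}$$

On the first of these intervals, additional smoothness does not improve the exponent at all.

**7. Concluding remarks.** The two special cases of Wright and Wegman, the monotone cubic and the convex quintic, both have $m=k+1$. For them $\sigma_k=\gamma$ throughout $0<\gamma\le m$. Theorem 5.1 shows that this choice of order is the only one with that property. Once $m\ge k+2$, a power of $n$ is lost for every $\gamma\in(k,m-1)$.

The loss need not come from nearly coincident design points. In the proof of Theorem 3.1, the offending observations are at distance $\delta\approx n^{-(q+1)/(q+\kappa\gamma(q+1))}$ from one another. This is much larger than $1/n$ whenever $\kappa\gamma(q+1)>1$.

We have not determined the logarithmic factors, the behavior at $\gamma=\gamma_0$, or the exact speed of divergence below $\gamma_0$. The lower bound of Theorem 5.1 applies a fortiori to the class of all monotone or convex functions in $C^\gamma$. When $\sigma>k$, however, our upper bound needs a positive lower bound on $f^{(k)}$. Whether zeros of $f^{(k)}$ can make the rate worse still is left open.
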